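# ON THE SAMPLE COMPLEXITY OF ℓ_∞ STATIONARITY FOR GLOBALLY ℓ_1-SMOOTH LOSSES: THE EXPONENT IS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many independent samples nonconvex composite optimization needs in ℓ_1/ℓ_∞ geometry when samples may be stored and reused. Variance reduction gives order $\varepsilon^{-3}$, up to logarithms. Assuming samplewise smoothness and bounded gradient variance on all of $\mathbb R^d$, we show that $\varepsilon^{-2-o(1)}\,\mathrm{polylog}(d)$ samples suffice for every proper closed convex regularizer with finite initial objective gap. Order $\varepsilon^{-2}\log d$ samples are necessary, so the exponent two is optimal. The main tool tracks the population gradient along an adaptively chosen path, and its cost is optimal up to subpolynomial factors in polynomial dimension. The improvement concerns independent samples only. The number of gradient evaluations is a large polynomial in $d$ and $1/\varepsilon$.

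## 1 INTRODUCTION

This paper concerns the statistical cost of approximate stationarity for

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+r(x),\qquad f(x):=\mathbb E[F(x,\xi)],\tag{1}$$

with smooth, possibly nonconvex losses $F(\cdot,\xi)$ and a proper closed convex $r$. Smoothness is measured from ℓ_1 to ℓ_∞, and noise and stationarity are measured in ℓ_∞. In this geometry, Xie et al. (2025) reach accuracy $\varepsilon$ with order $\varepsilon^{-3}\log d$ samples. The linesearch method SPL-VR of Anonymous (2026), built on SPIDER (Fang et al., 2018), needs $\widetilde{\mathcal O}((\log d)^{3/2}\varepsilon^{-3})$ samples and no problem constants.

The latter paper reuses each batch within one iteration, and therefore counts independent samples $\mathcal N_{\rm samp}$ separately from gradient evaluations $\mathcal N_G$. Its two counts nevertheless have the same order. Known $\varepsilon^{-3}$ lower bounds do not settle whether $\mathcal N_{\rm samp}$ can be smaller. They are Euclidean, and they either confine a sample to one round (Arjevani et al., 2023) or charge every evaluation (Chen et al., 2026). The order $\varepsilon^{-2}$ is known, up to logarithms, for convex problems (Foster et al., 2019). For nonconvex problems, uniform convergence gives it at the price of a factor $d$; see the discussion in Arora et al. (2022).

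Reusing samples across iterations is a problem of adaptive data analysis (Dwork et al., 2015). Gribelyuk et al. (2026) recently answered $k$ adaptive bounded scalar queries to accuracy $\alpha$ with $\widetilde{\mathcal O}(\sqrt k/\alpha+\alpha^{-2})$ samples, by reweighting the sample. A proximal step, however, needs all $d$ coordinates of a gradient, and our noise has only a second moment. For arbitrary $d$-dimensional queries, an adversary can identify the stored samples and make them unrepresentative (Hardt & Ullman, 2014). We show that ℓ_1-smoothness sharply limits how fast this can happen. Under Assumptions 1 and 2 below, we obtain the following.

- **Sample complexity.** Up to a subpolynomial factor and a power of $\log d$, $(L\Delta+\sigma^2)/\varepsilon^2$ samples suffice for (1). To our knowledge, this is the first exponent below three with polylogarithmic dimension dependence in this setting.
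- **Gradient tracking.** Along any $K$ adaptive steps of ℓ_1-length $\varepsilon/L$, all gradients can be estimated to accuracy $\varepsilon$ from $K+\sigma^2/\varepsilon^2$ samples, up to the same factors. SPIDER uses about $K\sigma/\varepsilon+\sigma^2/\varepsilon^2$.
- **Lower bounds.** For small $\varepsilon$, stationarity requires $\Omega(\sigma^2\varepsilon^{-2}\log d)$ samples. Tracking also requires $\Omega(K)$ samples once $d\gtrsim K^3$ and $\sigma\gtrsim\varepsilon$.

**Organization.** Section 2 fixes the model. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2 PRELIMINARIES

Let $d\ge2$. Following Anonymous (2026), we call $x_{\rm out}$ *$\varepsilon$-stationary* if

$$\mathbb E\,\mathrm{dist}_\infty^2(0,\partial\Phi(x_{\rm out}))\le\varepsilon^2,\qquad \partial\Phi=\nabla f+\partial r.$$

**Assumption 1** (Global oracle conditions). *Almost surely, $F(\cdot,\xi)$ is differentiable on $\mathbb R^d$, and its gradient $G(\cdot,\xi)$ satisfies*

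$$\|G(x,\xi)-G(y,\xi)\|_\infty\le L\|x-y\|_1\quad\text{for all }x,y\in\mathbb R^d.$$

*For every $x\in\mathbb R^d$, $\mathbb E\,G(x,\xi)=\nabla f(x)$ and $\mathbb E\|G(x,\xi)-\nabla f(x)\|_\infty^2\le\sigma^2$.*

**Assumption 2** (Initial gap). *The given point $x_0$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$, where $0<\Delta<\infty$.*

For finite-valued $r$, these are the near-ℓ_1/ℓ_∞ assumptions of Anonymous (2026). For constrained problems they are stronger, since that paper imposes the bounds only on $\mathrm{dom}(r)$. We evaluate gradients at auxiliary points that may be infeasible.

A stored sample may be evaluated at any number of points, and it counts once in $\mathcal N_{\rm samp}$. We write $Pg$ for the mean of $g$ under a distribution $P$, and $Sg$ for its average over a batch $S$. Coordinatewise projection onto $[-b,b]$ is denoted by $\mathrm{clip}_b$. With $C$ a sufficiently large absolute constant, our overhead factor is

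$$\Gamma(U):=(2\log d)^C\exp\big(C\sqrt{\log U}\big),\qquad U\ge1.$$

## 3 GRADIENT TRACKING WITH SAMPLE REUSE

A *user* submits points $x_0,\dots,x_{K-1}$ with $\|x_{k+1}-x_k\|_1\le\varepsilon/L$, and a *tracker* answers each $x_k$ with a vector $v_k$. The user may know the instance, and may choose $x_{k+1}$ by any rule from $v_0,\dots,v_k$ and its own randomness. The tracker is *$\varepsilon$-accurate* if, for every user and every instance satisfying Assumption 1,

$$\mathbb E\max_{k<K}\|v_k-\nabla f(x_k)\|_\infty^2\le\varepsilon^2.$$

Algorithm 1 outlines our tracker. Appendices A–C specify its parts.

> **Algorithm 1** Audited gradient tracking
>
> 1. Draw rounding seeds, and estimate $\nabla f(x_0)$ from one minibatch.
> 2. At each new point, round the path into sparse surrogates $x^0,x^1,\dots,x^D=x_0$ of increasing coarseness.
> 3. For each scale $a<D$, propose an estimate of $\nabla f(x^a)-\nabla f(x^{a+1})$, averaged over the seeds, by reweighting stored batches.
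> 4. Submit the proposal to an auditor that holds separate samples. If it names a wrong coordinate, update the weights and resubmit.
> 5. Return the initial estimate plus the accepted proposals.

**Theorem 1** (Tracking complexity). *Under Assumption 1, let $U=K+\sigma^2/\varepsilon^2$. Given $L,\sigma,K,\varepsilon$, there is an $\varepsilon$-accurate tracker with*

$$\mathcal N_{\rm samp}\le U\,\Gamma(U),\qquad \mathcal N_G\le\mathrm{poly}(d,U).$$

The difficulty is that the path depends on the stored samples, and one dense step can encode many bits about them. A smooth loss cannot read most of those bits. Up to logarithms, a displacement of ℓ_1-length $\ell$ can be replaced by $(L\ell/b)^2$ random coordinate steps while changing each sample gradient by about $b$ (Lemma 4). Gradient differences of size $b$ thus depend on a stretch of path through a label whose length is *quadratic* in the length of the stretch.

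We attach batches to nested time intervals, with sizes *linear* in the interval lengths. The labels may bias a batch. Lemma 3 shows that the bias can be repaired by changing the weights and passing a small part of the population to the fresher batches of subintervals. This recursion closes because label lengths shrink faster than batch sizes. The correct weights are unknown, so they are learned from the auditor's objections, in the guess-and-check manner of Hardt & Rothblum (2010).

## 4 A PROXIMAL METHOD WITH TRACKED GRADIENTS

We use the proximal subproblem of Anonymous (2026) with $p=1+1/(2\log d)$, for which $\|u\|_p\le\|u\|_1\le2\|u\|_p$.

> **Algorithm 2** Tracked proximal descent
>
> Set $\varepsilon'=\varepsilon/21$, $h=\varepsilon'/L$ and $K=\lceil L\Delta/\varepsilon'^2\rceil$. Start an $\varepsilon'$-accurate tracker. For $k=0,\dots,K-1$:
>
> 1. Obtain $v_k$ from the tracker at $x_k$.
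> 2. Compute $u_k=\arg\min_u\{\langle v_k,u\rangle+r(x_k+u)+L\|u\|_p^2\}$.
> 3. Set $x_{k+1}=x_k+hu_k/\max\{h,\|u_k\|_1\}$.
>
> Return $x_{\rm out}=x_k+u_k$ for an index $k$ that minimizes $\|u_k\|_p$.

**Theorem 2** (Sample complexity). *Under Assumptions 1 and 2, let $U=1+(L\Delta+\sigma^2)/\varepsilon^2$. Algorithm 2, with the tracker of Theorem 1, returns an $\varepsilon$-stationary point with*

$$\mathcal N_{\rm samp}\le U\,\Gamma(U),\qquad\mathcal N_G\le\mathrm{poly}(d,U).$$

**Remark 1.** The method needs only upper bounds on $L,\sigma^2,\Delta$. Using $\log(1/\varepsilon)$ for all three is valid for any fixed problem once $\varepsilon$ is small enough, and still costs $\varepsilon^{-2-o(1)}\mathrm{polylog}(d)$ samples.

## 5 LOWER BOUNDS

**Theorem 3** (Necessary sample sizes). *The following hold for any method that draws at most $n$ samples, even if it sees each $F(\cdot,\xi)$ in full.*

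*(i) Let $d\ge16$, $12\varepsilon\le\sigma$ and $18\varepsilon^2\le L\Delta$. If the method returns an $\varepsilon$-stationary point on every instance with $r\equiv0$ that satisfies Assumptions 1 and 2, then $n\ge\sigma^2\log d/(288\varepsilon^2)$. The same bound holds for $\varepsilon$-accurate trackers.*

*(ii) There is an absolute constant $C'$ such that, if $\sigma\ge C'\varepsilon$ and $d\ge C'K^3$, every $\varepsilon$-accurate tracker has $n\ge K/C'$.*

Part (i) is a standard use of Fano's inequality. Part (ii) embeds the attack of Hardt & Ullman (2014) in smooth losses. Theorems 2 and 3(i) together determine the exponent.

**Corollary 1** (Optimal exponent). *Fix $L,\sigma,\Delta>0$, and let $\varepsilon\to0$ with $d\ge16$ and $\log d=\varepsilon^{-o(1)}$. Under Assumptions 1 and 2, the minimax number of independent samples for $\varepsilon$-stationarity is $\varepsilon^{-2-o(1)}$.*

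## 6 CONCLUSION

For globally ℓ_1-smooth losses with bounded variance, nonconvex composite stationarity has the same sample exponent as estimating a single gradient. The construction has very large constants, is not a practical method, and does not improve $\mathcal N_G$. We have not determined whether $\Gamma$ can be made polylogarithmic, or whether the term $L\Delta/\varepsilon^2$ is necessary for stationarity when $L\Delta\gg\sigma^2$. The case of oracle bounds that hold only on $\mathrm{dom}(r)$ also remains open.

## A THE AUDITOR

Let $P$ be a distribution on a space $\mathcal Z$. An *audit* is a pair consisting of $q:\mathcal Z\to[-1,1]^d$ and $v\in\mathbb R^d$. The reply "accept" is correct if $\|Pq-v\|_\infty\le3\alpha$. A reply $(j,s)\in[d]\times\{\pm1\}$ is correct if $s(Pq-v)_j\ge\alpha$.

The next lemma is a vector-valued counterpart of the result of Gribelyuk et al. (2026), and it rests on the same reweighting principle. We prove the form we need.

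**Lemma 1** (Adaptive audits). *Let $k\ge1$ and $\Lambda\ge20\log(4dk)$ be integers, and let $\alpha\ge k^{-1/2}$. With $2048\Lambda^5k$ samples, an auditor can answer $k$ audits, all correctly with probability at least $1-e^{-\Lambda/2}$, provided the audits depend on its samples only through its replies.*

*Proof.* **Construction.** Set

$$J=\lceil\log_2k\rceil+2\le\Lambda,\qquad\theta=\frac1{8\Lambda\sqrt k},\qquad\lambda=\frac\theta3,\qquad n=2048\Lambda^3k=\frac{32\Lambda}{\theta^2}.$$

A *unit* holds independent batches $S_1,\dots,S_J$ of size $n$ and functions $w_\ell:\mathcal Z\to[0,2]$, initially equal to $1$. To *draw* among options means to choose one with probability proportional to $\exp(\Lambda\cdot\text{score}/\theta)$ (McSherry & Talwar, 2007).

Given $(q,v)$, write $\mu_\ell=S_\ell[w_\ell q]$. The unit draws repeatedly among "stop", with score $2\theta$, and *corrections* $(\ell,j,s)$ with $\ell<J$, with score $s(\mu_\ell-\mu_{\ell+1})_j$. After a correction it puts $g=sq_j$ and updates

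$$w_\ell\leftarrow\Pi_{[0,2]}(w_\ell-2\lambda g),\qquad w_{\ell+1}\leftarrow\Pi_{[0,2]}(w_{\ell+1}+\lambda g).$$

After "stop" it draws its reply, giving "accept" the score $2\alpha$ and $(j,s)$ the score $s(\mu_1-v)_j$.

Let $m_\ell$ count the corrections at level $\ell$. The unit *retires* as soon as $\sum_{\ell=1}^{J-1}2^\ell m_\ell\ge2k$, and a fresh unit takes over the pending audit. There are $\Lambda$ units, and if all retire, every remaining audit is accepted. A unit makes at most $k$ corrections and $3k$ draws. One correction at level $J-1$ retires it.

**Correctness.** Call a draw *poor* if its score is more than $\theta$ below the best available score. Each draw is poor with probability at most $2d\Lambda e^{-\Lambda}$.

Deleting the options of level $J-1$ gives a process independent of $S_J$, which can be coupled to agree with the real one until retirement. Also $w_J\equiv1$ until then. By Hoeffding's inequality, $\|\mu_J-Pq\|_\infty\le\theta$ at all of the unit's replies, except with probability $2dke^{-\Lambda}$.

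If "stop" is not poor, then $\|\mu_\ell-\mu_{\ell+1}\|_\infty\le3\theta$ for every $\ell$, so $\|\mu_1-Pq\|_\infty\le3\Lambda\theta$. Since $(3\Lambda+1)\theta\le\alpha$, a reply that is not poor is then correct.

**Retirement.** We show that a unit retires with probability at most $1/2$. Condition on all randomness external to it. Its audits and weight functions are then determined by the list $\tau$ of its draws.

For a sample $z$ in $S_\ell$, let $S'$ be the unit's data $S$ with $z$ replaced by an independent copy. Set

$$\rho=\Pr(\tau\mid S')/\Pr(\tau\mid S),\qquad\bar\rho=\min\{\rho,2\}.$$

The replacement changes the exponent of each option by an amount $x$ with $|x|\le\eta:=4\Lambda/(\theta n)=\theta/8$. Moreover, $x=0$ except for corrections at levels $\ell-1$ and $\ell$. Here replies count as level $0$, so $m_0\le k$, and we put $m_J=0$.

One draw contributes $\log\mathbb Ee^x-\mathbb Ex\le\mathbb Ex^2$ to $\mathbb E[-\log\rho]$. Since $\mathbb E\rho=1$ and $(\bar\rho-1)^2\le4(\rho-1-\log\rho)$,

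$$\mathbb E(\bar\rho-1)^2\le4\eta^2\,\mathbb E[m_{\ell-1}+m_\ell].\tag{2}$$

Jensen's inequality and Hoeffding's lemma, applied to each draw, give $\mathbb E\rho^\Lambda\le\exp(3k\Lambda^2\eta^2/2)\le2$. Hence $\mathbb E[\rho-\bar\rho]\le4\cdot2^{-\Lambda}$.

Let $H_\ell$ be the sum of the functions $g$ over all corrections at level $\ell$. It is determined by $\tau$, and $|H_\ell|\le k$. For any sample $z$, a change of measure gives $\mathbb E[\rho H_\ell(z)]=\mathbb E[PH_\ell]$, because $z$ is independent of $S'$. Therefore

$$\big|\mathbb E\big(S_\ell[\bar\rho H_\ell]-S_{\ell+1}[\bar\rho H_\ell]\big)\big|\le8k2^{-\Lambda}.\tag{3}$$

Consider the potential $\Psi=\sum_{\ell=1}^J2^\ell S_\ell[(w_\ell-\bar\rho)^2]$. A correction at level $\ell$ increases it by at most

$$2^\ell\Big(-4\lambda\cdot\text{score}+4\lambda\big(S_\ell[\bar\rho g]-S_{\ell+1}[\bar\rho g]\big)+6\lambda^2\Big).$$

The score is at least $\theta$ unless the draw is poor, and it is always at least $-4$. Put $X=\mathbb E\sum_{\ell=1}^{J-1}2^\ell m_\ell$. Summing over corrections and using (2), (3) and $2^J\le8k$ gives

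$$0\le\mathbb E\Psi_{\rm final}\le\frac{\theta^2}{16}(2k+3X)-\frac23\theta^2X+250\,\theta k^2d\Lambda2^{-\Lambda}.$$

The last term is at most $\theta^2k/8$ by the choice of $\Lambda$. Thus $X\le k$, and Markov's inequality proves the claim.

The total failure probability is at most $2^{-\Lambda}+8dk\Lambda^2e^{-\Lambda}\le e^{-\Lambda/2}$. □

## B TRACKING ON A LABELLED TREE

In this appendix and the next, fix an integer $D\ge2$ and set

$$\kappa=2^D,\quad T=\kappa^D,\quad\Lambda=\lceil100\log(4dT)\rceil,\quad Q=\kappa^2\Lambda,\quad R=(4dT)^4.$$

Then $\Lambda\ge69D^2$ and $Q\ge\max\{3^D,16\Lambda,20(D+2)^3\}$.

We use Bernstein's inequality in the following form. For $n$ i.i.d. variables with absolute value at most $b$ and variance at most $\nu$, the average is within

$$\sqrt{2\nu s/n}+2bs/n\tag{4}$$

of the mean, with probability at least $1-2e^{-s}$.

Consider a complete $\kappa$-ary tree of height $m\le D/2$, whose $N=\kappa^m$ leaves are visited from left to right. When the visit of a node of height $i$ ends, an adversary gives it $R$ labels, indexed by $\omega\in[R]$. Each label comes from a fixed set of size at most $(2d+1)^{2\kappa^{2i}}$, and may depend on earlier outputs.

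The *position* $\pi^\omega(E)$ of a node $E$ consists of $E$ and the $\omega$-labels of the left siblings of $E$ and of its ancestors. It is known when the visit of $E$ begins. The possible positions themselves form a tree, in which a position of height $j+1$ has at most $\exp(Q\kappa^{2j})$ children.

For each $\omega$ and each possible leaf position $\pi$, a function $g^\omega_\pi:\mathcal Z\to[-1,1]^d$ is fixed in advance. The query at leaf $t$ is

$$q_t=\frac1R\sum_\omega g^\omega_{\pi^\omega(t)}.$$

**Proposition 1** (Tree tracking). *With $Q^5N^2$ samples from $P$, one can estimate each $Pq_t$ when leaf $t$ is reached, so that with probability at least $1-2e^{-\Lambda/2}$ all errors are at most $6Q^4/N$ in ℓ_∞.*

### B.1 REPAIRING ONE BATCH

We need a form of Maurey's (1991) convex property $(\tau)$.

**Lemma 2.** *If $\varphi$ is convex and continuous on $[-1,1]^n$ and $\mathbf s$ is uniform on $\{\pm1\}^n$, then*

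$$\mathbb E\exp\Big(\min_{y\in[-1,1]^n}\{\varphi(y)+\|\mathbf s-y\|_2^2/16\}\Big)\le\exp(\mathbb E\varphi(\mathbf s)).$$

*Proof.* For $n=1$, we may assume $\varphi(1)=-\varphi(-1)=x\ge0$. At $\mathbf s=-1$ the minimum is at most $-x$. At $\mathbf s=1$, convexity bounds it by $0$ if $x\ge1/4$, and by $x-4x^2$ otherwise. In the latter case the left side is at most $e^{-2x^2}\cosh(x-2x^2)\le1$.

For $n>1$, minimize first over $y_2,\dots,y_n$ and apply the case $n=1$ to the resulting convex function of $y_1$. Bound the average of two minima by the minimum of the average, and use induction. □

Fix $\omega$ and omit it from the notation. For a batch $S=(z_1,\dots,z_n)$ and $c\in\mathbb R^n$, write $S[cg]=n^{-1}\sum_kc_kg(z_k)$.

**Lemma 3** (Repair). *Fix a position $\pi_0$ of height $i$ and a function $w$ with $|w|\le Q$ and $Pw^2\le Q^4\kappa^i/N$. Let $S$ be a fresh batch of size $n=N\kappa^i$. With probability at least $1-3de^{-\Lambda}$, we have $Sw^2\le3Q^4\kappa^i/N$ and the following holds.*

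*For each position $\pi$ strictly below $\pi_0$, of height $j$, there are $c_\pi\in\mathbb R^n$ and $u_\pi:\mathcal Z\to\mathbb R$, determined by $(S,w,\pi)$, with*

$$|u_\pi|\le2\sup|w|,\qquad\max\{Sc_\pi^2,\,Pu_\pi^2\}\le16(m+2)Q^3\kappa^j/N.\tag{5}$$

*For every chain $\pi_0,\pi_1,\dots,\pi_i$ down to a leaf position, $g=g_{\pi_i}$ satisfies*

$$\Big\|P[wg]-S[wg]-\sum_{l=1}^i\big(S[c_{\pi_l}g]+P[u_{\pi_l}g]\big)\Big\|_\infty\le\frac{(m+2)Q^3}N.\tag{6}$$

*Proof.* A Chernoff bound gives $Sw^2\le2Pw^2+Q^2\Lambda/n\le3Q^4\kappa^i/N$, except with probability $e^{-\Lambda}$. For $i=0$, (6) follows from (4) with $s=\Lambda$.

Let $i\ge1$. Put $\alpha_0=Q^3/N$ and $\gamma_j=Q\kappa^{2j}/\alpha_0$. Take an independent copy $S'=(z'_k)$ of $S$. Define nonnegative convex functions on $[-1,1]^n$ as follows. At a leaf position,

$$V_\pi(y)=\Big\|\frac1n\sum_ky_k\big((wg_\pi)(z_k)-(wg_\pi)(z'_k)\big)\Big\|_\infty.$$

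At a position of height $j+1$,

$$V_\pi(y)=\max_{\pi'\text{ child of }\pi}\ \min_{y'\in[-1,1]^n}\Big\{V_{\pi'}(y')+\frac{\|y-y'\|_2^2}{16\gamma_j}\Big\}.\tag{7}$$

Fix $S$ and $S'$. At every leaf position, the sub-Gaussian maximal inequality gives

$$\mathbb E_{\mathbf s}V_\pi(\mathbf s)\le Y:=2\sqrt{\log(2d)\,(Sw^2+S'w^2)/n}.$$

Suppose that $\mathbb E_{\mathbf s}V_{\pi'}(\mathbf s)\le Y+j\alpha_0$ at height $j$. Apply Lemma 2 to $\gamma_jV_{\pi'}$ and sum over the at most $e^{\gamma_j\alpha_0}$ children of $\pi$. This gives

$$\mathbb E_{\mathbf s}\exp\big(\gamma_j[V_\pi(\mathbf s)-Y-(j+1)\alpha_0]\big)\le1.\tag{8}$$

Jensen's inequality continues the induction, so (8) holds at $\pi_0$.

Swapping $z_k$ with $z_k'$ preserves $Y$ and reflects the $k$-th argument of every $V_\pi$. After averaging over $(S,S')$, we may therefore replace $\mathbf s$ by the all-ones vector $\mathbf 1$ in (8). Let $\mathbb E'$ denote expectation over $S'$. Jensen's and Markov's inequalities give $\mathbb E'V_{\pi_0}(\mathbf 1)\le\mathbb E'Y+(i+1)\alpha_0$, except with probability $e^{-Q}$. Since $\mathbb E'Y\le4\sqrt\Lambda\,Q^2/N\le\alpha_0$,

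$$\mathbb E'V_{\pi_0}(\mathbf 1)\le(m+2)\alpha_0.\tag{9}$$

Set $y^{\pi_0}=\mathbf 1$. For each child $\pi'$ of $\pi$, let $y^{\pi'}$ be the unique inner minimizer in (7) at $y=y^\pi$, and put $\delta^{\pi'}=y^\pi-y^{\pi'}\in[-2,2]^n$. By (7), every position $\pi$ of height $j<i$ satisfies

$$V_\pi(y^\pi)+\frac{\|\delta^\pi\|_2^2}{16\gamma_j}\le V_{\pi_0}(\mathbf 1).\tag{10}$$

Define

$$(c_\pi)_k=-w(z_k)\,\mathbb E'\delta^\pi_k,\qquad u_\pi(z)=\frac{w(z)}n\sum_k\mathbb E'[\delta_k^\pi\mid z'_k=z].$$

Then $|u_\pi|\le2\sup|w|$. By Jensen's inequality, (9) and (10), both $Sc_\pi^2$ and $Pu_\pi^2$ are at most

$$Q^2\,\mathbb E'\|\delta^\pi\|_2^2/n\le16(m+2)Q^3\kappa^{2j}/n.$$

This proves (5), as $n\ge N\kappa^j$.

Finally, $y^{\pi_i}=\mathbf 1-\sum_l\delta^{\pi_l}$. Applying $\mathbb E'$ to the vector inside the norm $V_{\pi_i}(y^{\pi_i})$ gives the negative of the vector in (6). Thus (9) and (10) imply (6). □

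### B.2 PROOF OF PROPOSITION 1

**The procedure.** When the visit of a node $E$ of height $i$ begins, draw a fresh batch $S_E$ of size $N\kappa^i$. These batches contain $(m+1)N^2$ samples in total.

Consider arrays $c=(c_{\omega,E,E'})$, where $E'$ is $E$ or one of its descendants, and $c_{\omega,E,E'}\in\mathbb R^{|S_E|}$. Give them the Hilbert norm

$$\|c\|^2=\frac1R\sum_{\omega,E,E'}S_E[c_{\omega,E,E'}^2].$$

For a leaf $t$ and a coordinate $j$, define an array $\phi_{t,j}$. Its $(\omega,E,E')$ component lists the values of the $j$-th coordinate of $g^\omega_{\pi^\omega(t)}$ on $S_E$ if $t$ lies in the subtree of $E'$, and is zero otherwise. It involves only batches already drawn, and $\|\phi_{t,j}\|\le m+1$.

Start with $c=0$ and an auditor from Lemma 1 with $k=2N^2$ and $\alpha=2Q^4/N$. At leaf $t$, submit $q_t$ with $v=(\langle c,\phi_{t,j}\rangle)_j$. On a reply $(j,s)$, update

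$$c\leftarrow c+\frac{s\alpha}{2(m+1)^2}\,\phi_{t,j}$$

and resubmit. Output $v$ when it is accepted or when the $k$ audits have run out. The total number of samples is at most $Q^5N^2$.

**A good array exists.** Fix $\omega$. Put $w_{\rm root}=1$ and apply Lemma 3 to $(\pi^\omega(E),w_E,S_E)$ in the order in which the nodes are entered. Denote the resulting objects at $\pi^\omega(E')$ by $c_{E,E'}$ and $u_{E,E'}$, and define

$$w_{E'}=\sum_{E\text{ a strict ancestor of }E'}u_{E,E'}.$$

This function is determined before $S_{E'}$ is drawn.

Suppose that all earlier applications succeeded. By (5) and induction, $|w_{E'}|\le3^{\mathrm{depth}(E')}\le Q$. If $E'$ has height $j$, then also

$$Pw_{E'}^2\le16m^2(m+2)Q^3\kappa^j/N\le Q^4\kappa^j/N.$$

So Lemma 3 applies again. All applications, for all $\omega$, succeed except with probability $6dNRe^{-\Lambda}\le e^{-\Lambda/2}$.

Let $c^*$ have the components $c_{E,E'}$, with $c_{E,E}$ equal to the values of $w_E$ on $S_E$. Sum (6) over the nodes from the root to a leaf $t$. The population terms cancel except for $P[w_{\rm root}g]=Pg$. Averaging over $\omega$ gives

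$$|\langle c^*,\phi_{t,j}\rangle-(Pq_t)_j|\le(m+1)(m+2)Q^3/N\le\alpha/2\quad\text{for all }t,j.$$

A node $E'$ of height $j$ contributes at most $4Q^4\kappa^j/N$ to $\|c^*\|^2$, and there are $N/\kappa^j$ such nodes. Hence $\|c^*\|^2\le4(m+1)Q^4$.

**The audits do not run out.** This is the perceptron argument. A correct reply $(j,s)$ implies $s\langle c^*-c,\phi_{t,j}\rangle\ge\alpha/2$, so the update lowers $\|c-c^*\|^2$ by at least $\alpha^2/(4(m+1)^2)$. There are thus at most $4(m+1)^3N^2/Q^4<N^2$ updates, and at most $N$ acceptances. If all replies are correct, every output is therefore accepted and has error at most $3\alpha$. □

## C PROOF OF THEOREM 1

### C.1 ROUNDING THE PATH

**Lemma 4** (Random perturbations). *Suppose $\|\nabla\varphi(x)-\nabla\varphi(y)\|_\infty\le\|x-y\|_1$ on $\mathbb R^d$. Let $Z=\sum_kZ_k$ be a finite sum of independent centered vectors with $\|Z_k\|_1\le b_k$, and let $V=\sum_kb_k^2$. For each fixed $x$,*

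$$\Pr\big(\|\nabla\varphi(x+Z)-\nabla\varphi(x)\|_\infty>4\sqrt{V\Lambda}\big)\le2de^{-\Lambda}.$$

*Proof.* Let $H(y)=\mathbb E\varphi(y+Z)-\varphi(y)$. Adding the $Z_k$ one at a time and using Taylor's bound gives $|H|\le V/2$ everywhere. Since $\nabla H$ is $2$-Lipschitz, comparing $H(x+se_j)$ with $H(x)$ gives $s|\partial_jH(x)|\le V+s^2$ for $s>0$. Thus $|\partial_jH(x)|\le2\sqrt V$. By McDiarmid's inequality, $\partial_j\varphi(x+Z)$ is within $\sqrt{2V\Lambda}$ of its mean, except with probability $2e^{-\Lambda}$. □

We first treat a normalized problem with $L=1$, $x_0=0$, $\sigma^2\le T$, and $T$ queries whose consecutive ℓ_1-distances are at most $1/2$. Replace each query by a nearest point of $(2d)^{-1}\mathbb Z^d$, still denoted $x_t$. This changes gradients by at most $1/4$ and leaves steps of length at most $1$. There are at most $(4d+1)^{dT}$ such paths.

A *block of order $i$* is an interval $B=[s\kappa^i,(s+1)\kappa^i)$ with integer $s$. Its displacement is $y_B=x_{(s+1)\kappa^i}-x_{s\kappa^i}$. Let $\mathcal B(t)$ be the partition of $[0,t)$ into maximal blocks. It contains fewer than $\kappa$ blocks of each order $i<D$.

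We sparsify displacements by Maurey's empirical method (Pisier, 1981). For $0\le a\le i$, put

$$y_B^{a}=\kappa^{2a-i}\sum_{k=1}^{\kappa^{2(i-a)}}\zeta_k.$$

Here the $\zeta_k$ are independent, equal to $\mathrm{sgn}(y_{B,j})e_j$ with probability $|y_{B,j}|/\kappa^i$, and zero with the remaining probability. Thus $\mathbb Ey_B^a=y_B$.

A *seed* is an array of independent uniform variables, one for each $(B,a,k)$, from which the $\zeta_k$ are generated. Draw $R$ independent seeds at the outset. For each seed $\omega$ and $0\le a\le D$, let

$$x_t^{a,\omega}=\sum_{B\in\mathcal B(t)\text{ of order}\ \ge a}y_B^{a}.$$

These points have ℓ_1-norm at most $T$, and $x_t^{D,\omega}=0$.

Fix a path, a time $t$ and a sample $\xi$. The omitted blocks have total length less than $\kappa^a$, and Lemma 4 applies to the others with $V\le4D\kappa^{2a+1}$. Hence

$$\|G(x_t^{a,\omega},\xi)-G(x_t,\xi)\|_\infty\le(1+8\sqrt{\kappa D\Lambda})\kappa^a\le\tfrac12\Lambda\kappa^{a+1}\quad\text{for all }a,\tag{11}$$

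except with probability $2d(D+1)e^{-\Lambda}\le1/T$ over the seed.

Apply Hoeffding's inequality across the seeds and take a union bound over all paths and times. With probability at least $1-e^{-\Lambda}$,

$$\frac1R\sum_\omega\Pr_\xi\big((11)\text{ fails}\big)\le\frac2T\quad\text{for every path and every }t.\tag{12}$$

In particular, (12) covers paths that depend on the seeds.

For $0\le a<D$, define

$$\psi_t^{a,\omega}(\xi)=\mathrm{clip}_{Q\kappa^a}\big(G(x_t^{a,\omega},\xi)-G(x_t^{a+1,\omega},\xi)\big).$$

When (11) holds, no clipping occurs and the sum over $a$ telescopes. In all cases $\|\psi_t^{a,\omega}\|_\infty\le2T$. So (12) gives

$$\Big\|\nabla f(x_t)-\nabla f(0)-\sum_{a<D}\frac1R\sum_\omega\mathbb E_\xi\psi_t^{a,\omega}\Big\|_\infty\le\frac Q2+2(2D+1)\le Q.\tag{13}$$

### C.2 ESTIMATING ONE SCALE

Fix $a<D$ and set

$$m=\min\{a,D-a\},\quad N=\kappa^m,\quad W=\kappa^aN=\min\{\kappa^{2a},T\},\quad M=\kappa^a/N.$$

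Split time into windows of length $W$, and treat each with fresh samples. Within a window, the blocks of orders $a,\dots,a+m$ form a tree of height $m$.

Label a block of height $i$ by the vectors $\zeta_k$ that define $y_B^a$ and, if $i\ge1$, $y_B^{a+1}$. There are at most $2\kappa^{2i}$ of them, so the labels are as in Appendix B. Given the history before the window, the points $x_t^{a,\omega}$ and $x_t^{a+1,\omega}$ are determined by the position $\pi$ of the leaf containing $t$. Thus $\psi_t^{a,\omega}=\psi^\omega_\pi$ for a family of functions fixed at the start of the window.

Each coordinate of $\psi_\pi^\omega$ is bounded by $Q\kappa^a$. Clipping does not increase variance, so its variance is at most $\min\{Q^2\kappa^{2a},4\sigma^2\}\le Q^2W$.

At the start of the window, draw $W$ samples and let $\mu_\pi^\omega$ be the average of $\psi_\pi^\omega$ over them. There are at most $e^{QN^2}$ leaf positions. By (4) with $s=2QN^2$, except with probability $e^{-\Lambda/2}$,

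$$\|\mu_\pi^\omega-\mathbb E\psi_\pi^\omega\|_\infty\le6Q^2N\quad\text{for all }\pi,\omega.$$

Let $P$ be the law of a group $z$ of $M$ fresh samples, and let $\bar\psi_\pi^\omega(z)$ be the average over the group. By (4) with $s=\Lambda$, each coordinate of $\bar\psi_\pi^\omega(z)$ is within $Q^2N$ of its mean, except with probability $2e^{-\Lambda}$. Define

$$g_\pi^\omega(z)=\mathrm{clip}_1\Big(\frac{\bar\psi_\pi^\omega(z)-\mu_\pi^\omega}{Q^3N}\Big).$$

This clipping acts only on the exceptional event, so

$$\|\mu_\pi^\omega+Q^3N\,Pg_\pi^\omega-\mathbb E\psi_\pi^\omega\|_\infty\le4Q\kappa^ae^{-\Lambda}\le1.$$

Apply Proposition 1 to these functions, treating the user and the other scales as part of the adversary. Multiply its estimate by $Q^3N$ and add the seed average of the current vectors $\mu_\pi^\omega$. This estimates $R^{-1}\sum_\omega\mathbb E\psi_t^{a,\omega}$ to within $7Q^7$ throughout the window, except with probability $3e^{-\Lambda/2}$. The window uses at most $W+MQ^5N^2\le2Q^5W$ samples.

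### C.3 SUMMATION AND RESCALING

There are at most $DT$ windows over all scales. Therefore (12) and all window guarantees hold together with probability at least $1-T^{-2}$.

Sum the $D$ estimates and clip the result to $[-T,T]^d$, a cube that contains $\nabla f(x_t)-\nabla f(0)$. By (13), the error on the good event, including the grid error, is at most $Q+7DQ^7+1/4\le Q^8/2$. Otherwise it is at most $2T$.

Add the average of $G(0,\xi)$ over $T$ fresh samples. Its mean squared ℓ_∞ error is at most $2e\sigma^2(\log d)/T\le Q$, by the standard averaging inequality in ℓ_∞ (Anonymous, 2026, equation (93)). Altogether, the normalized tracker uses at most $Q^6T$ samples and satisfies

$$\mathbb E\max_t\|v_t-\nabla f(x_t)\|_\infty^2\le Q^{16}.$$

For the general problem, put $\beta=\varepsilon/Q^8$ and pass to the losses $(L/\beta^2)F(x_0+\beta x/L,\xi)$. They have smoothness $1$ and variance at most $Q^{16}\sigma^2/\varepsilon^2$. Subdivide each step of the user into $2Q^8$ steps, each of normalized length at most $1/2$. The normalized tracker applies, and is $\varepsilon$-accurate in the original units, whenever $T\ge2Q^{16}U$.

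We have $T=2^{D^2}$ and $Q\le C_08^D\log d$ for an absolute constant $C_0$. It therefore suffices to take

$$D=49+\Big\lfloor\sqrt{\log_2\big(2U(C_0\log d)^{16}\big)}\Big\rfloor,$$

which gives $Q^6T\le U\Gamma(U)$. Each sample is evaluated at no more than $2RT$ points, so $\mathcal N_G\le\mathrm{poly}(d,U)$. □

## D PROOF OF THEOREM 2

The iterates stay in $\mathrm{dom}(r)$ and move by at most $h=\varepsilon'/L$ in ℓ_1. By Theorem 1, $\mathcal E=\max_k\|v_k-\nabla f(x_k)\|_\infty$ satisfies $\mathbb E\mathcal E^2\le\varepsilon'^2$.

Let $\mu=L\min_k\|u_k\|_p$. If some $\|u_k\|_1\le h$, then $\mu\le\varepsilon'$. Otherwise every step has length $h$. Comparison with $u=0$ gives

$$\langle v_k,u_k\rangle+r(x_k+u_k)-r(x_k)\le-L\|u_k\|_p^2.$$

Convexity of $r$ and smoothness of $f$ then yield

$$\Phi(x_{k+1})-\Phi(x_k)\le-\frac{hL\|u_k\|_p^2}{\|u_k\|_1}+h\mathcal E+\frac{Lh^2}2\le h\Big(-\frac\mu2+\mathcal E+\frac{\varepsilon'}2\Big).$$

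Summing and using $\Delta/(Kh)\le\varepsilon'$ gives $\mu\le3\varepsilon'+2\mathcal E$, which thus holds in both cases.

The gradient of $\|\cdot\|_p^2$ at $u$ has ℓ_∞-norm at most $2\|u\|_p$. At the output index, the optimality condition for $u_k$ therefore gives

$$\mathrm{dist}_\infty(0,\partial\Phi(x_{\rm out}))\le L\|u_k\|_1+\mathcal E+2\mu\le12\varepsilon'+9\mathcal E.$$

The root mean square of the right side is at most $21\varepsilon'=\varepsilon$. The counts follow from Theorem 1 after enlarging $C$. □

## E PROOF OF THEOREM 3

**Part (i).** Take $x_0=0$ and $F(x,\xi)=\frac L2\|x\|_2^2-\frac\sigma2\langle\xi,x\rangle$. Here $\xi\in\{\pm1\}^d$ has independent coordinates and mean $\vartheta e_{j^*}$, with $\vartheta=12\varepsilon/\sigma$ and $j^*$ uniform in $[d]$. Then $\nabla f(x)=Lx-6\varepsilon e_{j^*}$, the initial gap is $18\varepsilon^2/L$, and both assumptions hold.

By Markov's inequality, an $\varepsilon$-stationary output has gradient norm at most $2\varepsilon$ with probability at least $3/4$. Its largest coordinate is then $j^*$. An $\varepsilon$-accurate estimate of $\nabla f(0)$ identifies $j^*$ in the same way.

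The law of $\xi$ has Kullback–Leibler divergence at most $\vartheta^2$ from the uniform law. Fano's inequality gives $n\vartheta^2\ge\frac34\log d-\log2\ge\frac12\log d$.

**Part (ii).** We use the following consequence of Theorems 1 and 2 of Tardos (2008). For $\nu\ge4$ and $\delta\in(0,1)$, there is a random matrix $X\in\{0,1\}^{\nu\times\ell}$, with $\ell=\mathcal O(\nu^2\log(\nu/\delta))$, and a jointly generated rule that maps words in $\{0,1\}^\ell$ to sets of accused rows, such that:

- For a word computed from a fixed set of rows and independent randomness, a row outside that set is accused with probability at most $\delta$.
- For a word computed from $X$ and independent randomness, the probability that it agrees with every constant column of $X$ and no row is accused is at most $\delta$.

We may assume $n\le K$. Put $\nu=2n+4$ and $\delta=2^{-\nu}/8$, and draw an independent code $X^A$ for every $A\subseteq[\nu]$. Let $\xi$ be uniform on $[\nu]$. With $\chi(y)=(1-4\|y\|_2^2)_+^2$, define on $\mathbb R^\nu\times\mathbb R^\ell$

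$$F_0((y,z),\xi)=\sum_{A\not\ni\xi}\chi(y-\mathbf 1_A)\sin\langle X^A_\xi,z\rangle.$$

The supports of the summands have disjoint interiors. So an absolute constant $C_1$ bounds both $\|\nabla F_0\|_\infty$ and the ℓ_1-to-ℓ_∞ Lipschitz constant of $\nabla F_0$.

With $\varrho=10C_1\varepsilon/L$, the loss $F(x,\xi)=10\varepsilon\varrho F_0(x/\varrho,\xi)$ satisfies Assumption 1 when $\sigma\ge20C_1\varepsilon$. Its dimension is $\nu+\ell=\mathcal O(K^3)$, and unused coordinates may be added.

At $x_A=(\varrho\mathbf 1_A,0)$,

$$\frac{\partial f}{\partial z_j}(x_A)=\frac{10\varepsilon}\nu\sum_{i\notin A}X^A_{ij}.$$

For $|A|\le n$, this is $0$ on an all-zero column and at least $5\varepsilon$ on an all-one column.

The user starts with $A=\emptyset$. At $x_A$, it thresholds the $z$-coordinates of the answer at $5\varepsilon/2$ and applies the accusation rule of $X^A$. It adds one accused row to $A$ and walks to the new $x_A$ in $\lceil10C_1\rceil$ steps. If $K>n\lceil10C_1\rceil$, there is time for $n+1$ accusations.

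Draw the tracker's samples in advance, and condition on them. Let $S$ be the set of their values. The word formed on first reaching $x_A$ depends on the code $X^A$ only through the rows in $S\setminus A$. A union bound over $A$ shows that, with probability at least $3/4$, neither failure listed above occurs at any visited set.

With probability at least $3/4$, all tracking errors are at most $2\varepsilon$, so every word agrees with the constant columns. On the intersection of these two events, each round accuses a new element of $S$. This gives $n+1$ distinct elements of a set of size at most $n$, a contradiction. Hence $n\ge K/\lceil10C_1\rceil$. □
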